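# OPTIMAL INDEPENDENT FLOWS IN TIME ALMOST LINEAR IN THE NETWORK PLUS POLYNOMIAL IN THE NUMBER OF TERMINALS

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a network of size $m$ whose $k$ entrance and exit vertices carry two polymatroids given by rank oracles. Suppose that capacities, costs and ranks are integers bounded by a polynomial in $m$. We give a randomized algorithm which, with high probability, finds an exactly optimal integral independent flow in time $m^{1+o(1)}+k^{O(1)}$, using $O(k^2\log^3 m)$ rank evaluations. Under the same assumptions, a second algorithm treats networks containing any number of polymatroids, of sizes $k_i$, in time $(m+\sum_i k_i^{O(1)})^{1+o(1)}$. Both algorithms use the dynamic minimum-ratio cycle structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg.

## 1. Introduction

An independent flow, introduced by Fujishige [11], is a flow in a capacitated network whose supplies on an entrance set $V_1$ and demands on an exit set $V_2$ are independent in two given polymatroids. It is optimal if it has maximum value and, subject to this, minimum cost. The problem combines a network of size $m$ with submodular constraints on $k=|V_1|+|V_2|$ terminals. The algorithms of [11] search the network again whenever the supplies or demands change. We ask whether the work spent on the network must be multiplied by the work spent on the polymatroids, or whether the two can be added.

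They can be added. For polynomially bounded integral data we give randomized algorithms which find, with high probability,

(1) an optimal independent flow in time $m^{1+o(1)}+k^{O(1)}$, with $O(k^2\log^3m)$ rank evaluations (Theorem 1); and

(2) an optimal flow under any number of polymatroid constraints, of sizes $k_i$, in time $(m+\sum_i k_i^{O(1)})^{1+o(1)}$ (Theorem 2).

General submodular-flow algorithms [10], [17] have running-time bounds at least cubic in the number of vertices. For few terminals, the best earlier bound we know comes from applying a cutting-plane method [17] to the terminal prices. This takes $\tilde O(k^2)$ evaluations and $\tilde O(k)$ minimum-cost flow computations, hence time of order $km$ even with the flow algorithms of [5] and [21]. Result (1) removes the factor $k$. Its number of evaluations is within logarithmic factors of the bound in [9] for minimizing a single submodular function.

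The closest predecessor of (2) is [1], which minimizes a sum of submodular functions, without costs, using about $\max_i k_i^2$ maximum flows up to logarithmic factors. Note also that replacing the network by an exactly equivalent small one is not an option, since this may require size $2^{\Omega(k)}$ [15].

We first study the prices of the terminals. Next, we show how to lower a potential function which couples many arcs. We then define two auxiliary networks in which the coupling has to be recomputed only rarely. In the first, every new base obtained from the polymatroids lowers the potential, so the network computation continues from where it stopped.

Several ingredients are borrowed. Potential reduction by minimum-ratio cycles and the barrier $s^{-\alpha}$ come from [5], and resuming such a method after a change comes from [3] and [4]. Cuts through sampled centroids are due to [2], and cutting planes were combined with an interior-point method in [7]. Lemma 4 is a variant of the proximity theorems for L-convex functions [20]. The approximation of a submodular function by its exchange capacities appears in [6] and [1] (cf. Lemma 9 of [11]).

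## 2. The Problems

Let $G=(V,A)$ be a directed graph with $|V|+|A|\le m$. An arc $a$ has an initial vertex $\partial^+a$, a terminal vertex $\partial^-a$, a positive integral capacity $c(a)$ and an integral cost $\gamma(a)$. The *boundary* $\partial f(v)$ of a vector $f$ on the arcs is the outflow from $v$ minus the inflow.

Let $E_i$ $(i\in I)$ be disjoint subsets of $V$, called *blocks*, of sizes $k_i\ge2$. Put $T=\bigcup_iE_i$ and $k=|T|$. Each block carries a nonnegative integral submodular function $\rho_i$ with $\rho_i(\emptyset)=\rho_i(E_i)=0$. With $\rho(X)=\sum_i\rho_i(X\cap E_i)$, define

(2.1) $$B=\{x\in\mathbb R^T\mid x(T)=0,\ x(X)\le\rho(X)\ (X\subseteq T)\},$$
$$F=\{f\in\mathbb R^A\mid 0\le f\le c,\ \partial f(v)=0\ (v\notin T)\}.$$

Vectors on $T$ are extended to $V$ by zero. We consider the problem

(2.2) $$\text{minimize }\gamma\cdot f\quad\text{subject to } f\in F,\ \partial f\in B.$$

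The zero flow is feasible, and the feasible polytope has integral vertices [8]. The greedy algorithm maximizes a linear function over $B$ with $k$ evaluations of $\rho$ [12].

To express the independent-flow problem, let $\beta_1,\beta_2$ be the rank functions on the disjoint sets $V_1,V_2$. Add vertices $s^*,t^*$, and put $E_1=V_1\cup\{s^*\}$, $E_2=V_2\cup\{t^*\}$ and

(2.3) $$\rho_1(X)=\begin{cases}\beta_1(X)&(s^*\notin X)\\0&(s^*\in X),\end{cases}\qquad \rho_2(X)=\begin{cases}\beta_2(V_2-X)&(t^*\in X)\\0&(t^*\notin X).\end{cases}$$

These functions are submodular because $\beta_1,\beta_2$ are monotone and submodular. Add an arc from $t^*$ to $s^*$ with capacity $\beta_1(V_1)+1$ and cost $-1-2\sum_a|\gamma(a)|c(a)$. The feasible solutions of (2.2) are now the independent flows, and the new arc carries the flow value. By integrality, an integral optimum of (2.2) is an optimal independent flow.

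All capacities, costs and function values are assumed to be $m^{O(1)}$ in absolute value. Oracle calls and arithmetic operations, including elementary functions, take unit time. Fix a sufficiently large integer $Q=m^{O(1)}$ with $Q\ge100m$. It must bound $|\gamma(a)|$, $\rho$, $\|b\|_1$ $(b\in B)$, $|\gamma\cdot f|$ and $\|\partial f\|_1$ $(f\in F)$, and the numbers $M$ chosen in Sections 5 and 6. Put

(2.4) $$L=100\ln Q,\qquad\alpha=1/L,\qquad\theta=Q^{-18}.$$

We shall need an interior flow. When each block is contracted to a vertex, feasible flows become circulations. We may therefore delete the arcs lying on no directed cycle of the contracted graph. In each strong component, choose an in-tree and an out-tree with a common root, and use them to close every arc into a walk. The sum of these walks uses each arc between $1$ and $2m+1$ times and is found in linear time by subtree sums. Dividing by $2m+2$ gives $f^{\rm int}\in F$ with

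(2.5) $$\tfrac1{2m+2}\le f^{\rm int}(a)\le c(a)-\tfrac1{2m+2},\qquad \partial f^{\rm int}(E_i)=0.$$

## 3. Fundamental Properties of Prices

We first make the optimal boundary unique, by the isolation argument of [14].

**Lemma 1.** Choose $\omega(v)$ $(v\in T)$ independently and uniformly from $\{j/(4Q^4)\mid j=1,\dots,Q^3\}$. With probability at least $1-2/Q$, some integral optimum $f^\circ$ of (2.2) minimizes $\gamma\cdot f+(\omega+\xi)\cdot\partial f$ over the feasible flows for every $\xi$ with $\|\xi\|_\infty\le Q^{-6}$.

Proof: It suffices to consider integral flows. Take $\xi=0$ and fix all weights except $\omega(v)$. The minimum is a concave piecewise linear function of $\omega(v)$ with integral slopes in $[-Q,Q]$, so it has at most $2Q$ breakpoints. Two minimizers can have different boundaries at $v$ only at a breakpoint. Hence the minimizing boundary is unique except with probability at most $2kQ/Q^3\le2/Q$.

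Since $|\omega\cdot\partial f|\le1/4$, an integral minimizer is optimal for (2.2). An integral feasible flow with another boundary costs at least $1/(4Q^4)$ more, and $\xi$ changes this difference by at most $2Q^{-5}$. Q.E.D.

We assume this event and absorb $\omega$ into the arc costs, so that $|\gamma(a)|,|\gamma\cdot f|\le Q+1$. Write $\mathrm{opt}=\gamma\cdot f^\circ$ and $x^\circ=\partial f^\circ$. For *prices* $y\in\mathbb R^T$, define

(3.1) $$h(y)=\min_{f\in F}(\gamma\cdot f+y\cdot\partial f),\qquad\sigma(y)=\max_{b\in B}y\cdot b,\qquad D_\xi(y)=h(y+\xi)-\sigma(y).$$

Linear programming duality and the greedy algorithm give

(3.2) $$-h(y)=\min_{\pi\in\mathbb R^V,\ \pi|_T=y}\ \sum_ac(a)\max\{0,-\gamma(a)-\pi(\partial^+a)+\pi(\partial^-a)\},$$

(3.3) $$\sigma(y)=\int_{-\infty}^{\infty}\rho(\{v\mid y(v)\ge s\})\,ds.$$

**Lemma 2.** If $\|\xi\|_\infty\le Q^{-6}$, then $\max D_\xi=\mathrm{opt}+\xi\cdot x^\circ$, and some maximizer has $\|y\|_\infty\le2Q^2$.

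Proof: The value follows from duality and Lemma 1. Absorb $\xi$ into the costs, which remain at most $2Q$ in absolute value. Let $\pi\in\mathbb R^V$ minimize the sum in (3.2) plus $\sigma(\pi|_T)$.

Suppose that two consecutive values of $\pi$ differ by more than $2Q$. Shifting all the upper values together changes the objective affinely as long as this gap is at least $2Q$. Both directions are possible, so the objective is constant and the gap can be closed to $2Q$. Close all such gaps and add a suitable constant to $\pi$. Q.E.D.

**Lemma 3.** Let $\varphi$ be $\sigma$ or $-h$. Suppose that $(p-q)(v)-(p-q)(v')\ge\lambda\ge0$ for all $v\in S$ and $v'\in T-S$. Then

(3.4) $$\varphi(q+\lambda\chi_S)-\varphi(q)\le\varphi(p)-\varphi(p-\lambda\chi_S),$$

where $\chi_S$ is the characteristic vector of $S$.

Proof: By (3.2) and (3.3), $\varphi$ is unchanged when a constant is added to all coordinates. It is also submodular with respect to coordinatewise maximum and minimum. For (3.2) this holds because convex functions of differences are submodular and partial minimization preserves submodularity.

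Submodularity shows that the left side of (3.4) does not decrease when $q$ is lowered outside $S$. The left side also equals $\varphi(q-\lambda\chi_{T-S})-\varphi(q)$, so it does not decrease when $q$ is raised on $S$. By the hypothesis, these two operations turn $q$ into $p-\lambda\chi_S$ plus a constant. Q.E.D.

Let $Y$ be a box in $\mathbb R^T$, possibly the whole space. Let $f\in F$, $x=\partial f$, $y\in Y$ and $y'\in\mathbb R^T$. We call $(f,y,y')$ *$\tau$-complementary on $Y$* if

(3.5) $$\gamma\cdot f+y'\cdot x\le h(y')+\tau,$$

(3.6) $$p\cdot x-\sigma(p)\le y\cdot x-\sigma(y)+\tau\qquad(p\in Y).$$

**Lemma 4.** Let $(f,y,y')$ be $\tau$-complementary on $Y$, and let $\|y+\xi-y'\|_\infty\le\varepsilon$. For every $p\in Y$ there is $p'\in Y$ such that

$$\|p'-y\|_\infty\le2k\varepsilon,\qquad D_\xi(p')\ge D_\xi(p)-2k\tau.$$

Proof: Sort the numbers $0$ and $p(v)-y(v)$ $(v\in T)$. Suppose that two consecutive ones differ by $2\varepsilon+\lambda$ with $\lambda>0$. Let $S$ consist of the vertices on the side of this gap away from $0$. Put $d=\lambda\chi_S$ if that is the upper side, and $d=-\lambda\chi_S$ otherwise. Both $p-d$ and $y+d$ lie between $y$ and $p$, hence in $Y$.

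Lemma 3 applies to the pairs $(p,y)$ and $(p+\xi,y')$, with $T-S$ in place of $S$ in the second case. Together with (3.6) and (3.5), it gives

$$\sigma(p-d)-\sigma(p)\le\sigma(y)-\sigma(y+d)\le\tau-d\cdot x,$$
$$h(p+\xi-d)-h(p+\xi)\ge h(y')-h(y'+d)\ge-\tau-d\cdot x.$$

Thus replacing $p$ by $p-d$ closes the gap to $2\varepsilon$ and lowers $D_\xi$ by at most $2\tau$. There are at most $k$ gaps. Q.E.D.

It is essential that the distance in Lemma 4 depends on $k$ and not on $m$.

## 4. Descent in a Network with Coupled Arcs

In this section a circulation may have entries of either sign. We use the fully dynamic minimum-ratio cycle structure of [4], together with the flow maintenance described there.

**Theorem A** ([4]). There are $\kappa=M^{-o(1)}\le1$ and a deterministic data structure as follows. It stores a graph of size $O(M)$, a vector $f$ on the arcs, slopes $\bar g(a)$, lengths $\bar\ell(a)>0$, and fixed parameters $\Gamma,\Gamma'>0$. These numbers, and the reciprocals of the lengths and parameters, must be at most $\exp(O(\log^2M))$ in absolute value. Write $\|\Delta\|=\sum_a\bar\ell(a)|\Delta(a)|$. One may read $f(a)$, reset the slope and length of an arc, or request a *step*. A step either

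(i) certifies that $\bar g\cdot\Delta\ge-\|\Delta\|/4$ for every circulation $\Delta$; or

(ii) adds to $f$ a circulation $\Delta$ with $\bar g\cdot\Delta=-\Gamma$ and $\|\Delta\|\le4\Gamma/\kappa$, and returns a list containing every arc whose flow has changed by more than $\Gamma'/\bar\ell(a)$ since it was last listed or reset.

Initialization and $N$ operations take time $(M+N+N\Gamma/\Gamma')M^{o(1)}$.

Put $\eta=\kappa/8$. Let the arcs be partitioned into *groups* $J$, and let $\Phi(f)=\sum_J\Phi_J(f|_J)$, where each $\Phi_J$ is continuously differentiable on an open set. Let each arc $a\in J$ have a positive length function $\ell_a$ of $f|_J$.

A *local model of radius $r_J$* for $J$ at $f$ consists of numbers $\bar g(a)$ and $\bar\ell(a)>0$ $(a\in J)$ with the following property. Whenever $\bar\ell(a)|f'(a)-f(a)|\le r_J$ for all $a\in J$, the point $f'|_J$ lies in the domain of $\Phi_J$, and

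(4.1) $$|\nabla_a\Phi(f')-\bar g(a)|\le\eta\bar\ell(a),\qquad\bar\ell(a)\le\ell_a(f')\qquad(a\in J).$$

We call $f$ *stationary* if some vertex potential $\pi$ satisfies

(4.2) $$|\nabla_a\Phi(f)+\pi(\partial^+a)-\pi(\partial^-a)|\le\ell_a(f)/2\quad\text{for all arcs }a.$$

**Lemma 5.** Suppose that, at every $f$ with $\partial f=\partial f_0$ and $\Phi(f)\le\Phi(f_0)$, we have $\Phi(f)\ge\Phi(f_0)-H$. Suppose also that at these points a local model for $J$, of radius $r_J\ge M^{-o(1)}$ and within the numerical range of Theorem A, can be computed in time $t_J\ge|J|$. Then a stationary point among them can be reached from $f_0$ in time

(4.3) $$M^{o(1)}\Big(M+\sum_Jt_J+H+H\max_J\frac{t_J}{r_J}\Big).$$

At a stationary point we may replace one $\Phi_J$ by a smaller function and continue. If the hypotheses persist, with $H$ bounding the total decrease, then (4.3) bounds the whole process, apart from time $t_JM^{o(1)}$ for each replacement.

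Proof: Put $r=\min_Jr_J$, $\Gamma=\kappa r/16$ and $\Gamma'=r/4$. Load the local models and request steps. When an arc $a\in J$ is listed, compare its flow with its flow at the time the model of $J$ was computed. If the difference exceeds $r_J/(2\bar\ell(a))$, renew the model and reset all arcs of $J$.

Before each step, these differences are at most $3r_J/(4\bar\ell(a))$. A step has norm at most $r/4$, so (4.1) holds along all of it. The step therefore lowers $\Phi$ by at least $\Gamma-\eta\|\Delta\|\ge\Gamma/2$. Hence there are at most $2H/\Gamma$ steps of type (ii), and their norms sum to at most $8H/\kappa$. Each renewal of $J$ follows a movement of norm more than $r_J/2$ on the arcs of $J$. This proves (4.3). Replacements do not affect the count.

In case (i), give $a$ the weight $\bar g(a)+\bar\ell(a)/4$ and its reverse the weight $-\bar g(a)+\bar\ell(a)/4$. There is no negative cycle. Shortest-path potentials and (4.1) then give (4.2). Q.E.D.

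In both applications, each arc $a\in A$ forms a group by itself. For a parameter $\mu>0$, and with *slacks* $s=f(a)$ and $s'=c(a)-f(a)$, put

(4.4) $$\Phi_a=\gamma(a)s/\mu+s^{-\alpha}+s'^{-\alpha},\qquad\ell_a=\alpha(s^{-1-\alpha}+s'^{-1-\alpha}).$$

We call $s^{-\alpha}$ and $s'^{-\alpha}$ *barrier terms*. A slack of at least $Q^{-100}$ gives a barrier term of at most $e$.

The exact derivative and $\bar\ell(a)=\ell_a/2$ form a local model of radius $\alpha\eta/40$. Indeed, $s^\alpha,s'^\alpha\le e$, so within this radius each slack changes by a fraction at most $\eta/6$. Each term of $\ell_a$ then changes by a fraction at most $\eta/2$. If the barrier terms stay below $M^{O(1)}$, the slacks stay above $\exp(-O(\log^2M))$, as Theorem A requires.

## 5. Auxiliary Network Associated with a Set of Bases

We use the following facts about log-concave distributions.

**Theorem B** ([18], [19]). (i) Linear images of log-concave distributions are log-concave. A log-concave real random variable with mean $0$ and variance $1$ has density at most $1$, is positive with probability at least $1/e$, and exceeds $s$ in absolute value with probability at most $e^{1-s}$.

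(ii) Let $\varphi$ be concave on a cube in $\mathbb R^k$, with $\max\varphi-\min\varphi\le\Lambda$ and $\Lambda\ge2$. The density proportional to $e^{\varphi}$ can be sampled within total variation distance $\nu$ with $\mathrm{poly}(k,\log\Lambda,\log(1/\nu))$ operations and evaluations.

Each estimate obtained by sampling below fails with probability at most $m^{-C}$, for any desired constant $C$. We argue on the event that none fails.

Throughout this section $M=m+k^4$, and $Y$ is a cube of side $4R$ contained in $[-8Q^2,8Q^2]^T$, where $Q^{-7}\le R\le2Q^2$. For a nonempty finite set $\mathcal B\subseteq B$, put

(5.1) $$\sigma_{\mathcal B}(p)=\max_{b\in\mathcal B}p\cdot b,\qquad\psi_{\mathcal B}(x)=\max_{p\in Y}(p\cdot x-\sigma_{\mathcal B}(p)).$$

Define $\psi$ in the same way with $\sigma$ in place of $\sigma_{\mathcal B}$, so that $\psi\le\psi_{\mathcal B}$.

A triple $(f,y,\mathcal B)$ with $f\in F$, $x=\partial f$ and $y\in Y$ is a *$(\tau,\varepsilon)$-state* if (3.5) holds for some $y'$ with $\|y-y'\|_\infty\le\varepsilon$, and

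(5.2) $$\psi_{\mathcal B}(x)\le y\cdot x-\sigma(y)+\tau.$$

Then $(f,y,y')$ is $\tau$-complementary on $Y$. The vector $y'$ is never computed.

For any $f'\in F$ with boundary $x'$, (3.5) gives $\gamma\cdot f'\ge\gamma\cdot f-y'\cdot(x'-x)-\tau$, and (5.2) gives $\psi(x')\ge\psi_{\mathcal B}(x)+y\cdot(x'-x)-\tau$. Hence

(5.3) $$\gamma\cdot f'+\psi(x')+\varepsilon\|x'-x\|_1\ge\gamma\cdot f+\psi_{\mathcal B}(x)-2\tau.$$

Let $Q^{-13}\le\tau\le Q^5$ and $t=\tau/(kL)$. We smooth $\psi_{\mathcal B}$ by putting

(5.4) $$\tilde\psi_{\mathcal B}(x)=t\ln\Big(\frac1{\operatorname{vol}Y}\int_Ye^{(p\cdot x-\sigma_{\mathcal B}(p))/t}dp\Big).$$

Let $\Pi$ be the distribution with density proportional to $e^{(p\cdot x-z)/t}$ on the convex set $P=\{(p,z)\mid p\in Y,\ z\ge\sigma_{\mathcal B}(p)\}$. The gradient of (5.4) is the mean of $p$ under $\Pi$. The Hessian is the covariance of $p$ divided by $t$, so its entries are at most $4R^2/t$ in absolute value.

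An *approximate centroid* is a point of $P$ at which every affine function differs from its mean by at most $\eta/(16kL)$ standard deviations. By Theorem B, an average of $\mathrm{poly}(k,L,1/\eta)$ samples is such a point. We sample $p$ by part (ii) and obtain $z$ by adding to $\sigma_{\mathcal B}(p)$ an exponential variable of mean $t$. This uses only $\mathcal B$ and makes no oracle call.

**Lemma 6.** Let $\|x\|_1\le Q$, and let $(y,z_0)$ be an approximate centroid.

(i) We have $\psi(x)-2\tau\le\tilde\psi_{\mathcal B}(x)\le\psi_{\mathcal B}(x)$.

(ii) If $b\in B$ and $y\cdot b>z_0$, then adding $b$ to $\mathcal B$ lowers $\tilde\psi_{\mathcal B}(x)$ by at least $t\ln(4/3)$.

(iii) If $\sigma(y)\le z_0$, then (5.2) holds with $\tau/2$ in place of $\tau$.

Proof: (i) The upper bound is immediate. Shrink $Y$ by the factor $\theta$ towards a maximizer of $p\cdot x-\sigma(p)$. On the smaller cube this function is at least $\psi(x)-16Q^3\theta\ge\psi(x)-\tau$. The loss in volume costs $tk\ln(1/\theta)\le\tau$.

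(ii) The affine function $p\cdot b-z$ is positive at $(y,z_0)$. Its mean is therefore at least $-1/10$ standard deviations. By Theorem B(i), it is positive with probability at least $1/e-1/10>1/4$. Adding $b$ removes this part of $P$.

(iii) The affine function $Z=\psi_{\mathcal B}(x)+z-p\cdot x$ has minimum $0$ on $P$. Shrinking $P$ by $1/2$ towards a minimizer gives

$$\int_Pe^{-Z/t}\ge2^{-k-1}\int_Pe^{-Z/(2t)}.$$

Thus $\mathbb E\,e^{Z/(2t)}\le2^{k+1}$, and $\Pr[Z>2t(k+1+s)]\le e^{-s}$. So the mean and the standard deviation of $Z$ are at most $2t(k+3)$. Consequently

$$\psi_{\mathcal B}(x)+\sigma(y)-y\cdot x\le Z(y,z_0)\le4t(k+3)\le\tau/2.$$

Q.E.D.

The next lemma is the main step.

**Lemma 7.** Put $\varepsilon'=R/(4kL)$. From a $(\tau,\varepsilon)$-state with $\varepsilon\le R$ and $|\mathcal B|=O(kL^2)$, we can compute a $(\tau/2,\varepsilon+\varepsilon')$-state. This takes time $m^{1+o(1)}+k^{O(1)}$ and $O(kL)$ calls of the greedy algorithm, each of which adds at most one base.

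Proof: Let the given state be $(f,y,\mathcal B_0)$, with $x=\partial f$. Form an auxiliary network by adding a vertex $o$ and uncapacitated arcs $(o,v)$ for $v\in T$, whose flows may have either sign. A flow $f'\in F$ becomes a circulation when $(o,v)$ carries $x'(v)=\partial f'(v)$.

Put $\mu=\tau/M$, and use (4.4) on $A$. The new arcs form one group, with constant lengths $\varepsilon'/\mu$ and

(5.5) $$\Phi_T(x')=\frac1\mu\Big(\tilde\psi_{\mathcal B}(x')+\varepsilon\sum_{v\in T}\sqrt{(x'(v)-x(v))^2+(t/R)^2}\Big).$$

Start with $\mathcal B=\mathcal B_0$ at the flow $(1-\theta)f+\theta f^{\rm int}$, and descend by Lemma 5. At each stationary point, compute an approximate centroid $(\hat y,z_0)$ for the current boundary, and a greedy base $b$ for $\hat y$. If $\hat y\cdot b>z_0$, add $b$ to $\mathcal B$ and continue. Otherwise return the current flow, $\hat y$ and $\mathcal B$.

*The total decrease.* Let $\Xi=\gamma\cdot f'+\mu\Phi_T(x')$ and $\Xi_0=\gamma\cdot f+\psi_{\mathcal B_0}(x)$. At the start,

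$$\Xi\le\Xi_0+24Q^3\theta+kt\le\Xi_0+\tau,$$

and every barrier term is at most $e$ by (2.5). By (5.3) and Lemma 6(i), we have $\Xi\ge\Xi_0-4\tau$ for every $f'\in F$ and every $\mathcal B$. Hence the total decrease of $\Phi$ is at most $5M+2em\le11M$. The sum of the barrier terms also stays at most $11M$.

By Lemma 6(ii), each added base lowers $\Phi$ by at least $M\ln(4/3)/(kL)$. So at most $40kL$ bases are added.

*The time.* The first component of an approximate centroid gives each coordinate of $\nabla\tilde\psi_{\mathcal B}$ within $2R\eta/(16kL)=\eta\varepsilon'/2$. If each coordinate of $x'$ changes by at most $d$, then each coordinate of $\mu\nabla\Phi_T$ changes by at most $5kR^2d/t$. We thus obtain, in time $t_T=k^{O(1)}M^{o(1)}$, a local model of radius

$$r_T=\frac{\eta\varepsilon'^2t}{10kR^2\mu}=\frac{\eta M}{160k^4L^3}.$$

Since $H=11M$, the factor $M$ cancels in $Ht_T/r_T$. Lemma 5 gives time $M^{1+o(1)}+k^{O(1)}M^{o(1)}=m^{1+o(1)}+k^{O(1)}$.

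*The new state.* Let $\hat f$ be the returned flow. Condition (5.2) follows from Lemma 6(iii). Take $\pi$ as in (4.2) with $\pi(o)=0$, and put $y'=\mu\pi|_T$. On the arcs $(o,v)$, (4.2) says that $\|y'-\mu\nabla\Phi_T\|_\infty\le\varepsilon'/2$. Hence $\|y'-\hat y\|_\infty\le\varepsilon+\varepsilon'$.

For $a\in A$, put $\bar\gamma(a)=\gamma(a)/\mu+\pi(\partial^+a)-\pi(\partial^-a)$. By (4.2) and (4.4),

$$-\tfrac32\alpha s'^{-1-\alpha}\le\bar\gamma(a)\le\tfrac32\alpha s^{-1-\alpha}.$$

Therefore $\bar\gamma(a)(\hat f(a)-f'(a))\le\frac32\alpha(s^{-\alpha}+s'^{-\alpha})$ for every $f'\in F$. Summing over $A$ gives

$$\gamma\cdot\hat f+y'\cdot\partial\hat f-h(y')\le\tfrac32\alpha\mu\cdot11M\le\tau/2.$$

Q.E.D.

## 6. Auxiliary Network Associated with a Flow

Lemma 7 treats all terminals together. To treat the blocks separately, we use the exchange capacities of [11].

Put $\delta=Q^{-11}$. Add $\delta$ to $\rho_i(X)$ for every nonempty proper subset $X$ of $E_i$, and call the resulting submodular function $\rho_i^\delta$ (cf. the relaxation in [13]). A flow feasible for these functions is called *$\delta$-feasible*. Let $\mathrm{opt}_\delta\le\mathrm{opt}$ be the least cost of such a flow.

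Fix a block $E_i$ and a boundary $x$ with $x(E_i)=0$ such that $g(X)=\rho_i^\delta(X)-x(X)$ is positive on all nonempty proper subsets. Place on $E_i$ the complete directed graph, with $N=k_i(k_i-1)$ *auxiliary arcs*. For such an arc $a=(v,u)$, and for a vector $w\ge0$ on these arcs, define

(6.1) $$\tilde c(a)=\min\{g(X)\mid u\in X,\ v\notin X\},$$
$$|w|=\sum_a\frac{w(a)}{\tilde c(a)},\qquad K(w)=\max_{\emptyset\ne X\subsetneq E_i}\frac{-\partial w(X)}{g(X)}.$$

The vector $x-\partial w$ satisfies the relaxed constraints of the block exactly when $K(w)\le1$. The function $K$ is nonnegative, convex and positively homogeneous. Its value on the unit vector of $a$ is $1/\tilde c(a)$, so $K(w)\le|w|$. Submodular function minimization [13] computes $\tilde c$, and together with bisection it approximates $K$.

**Lemma 8.** (i) If $x'$ satisfies the relaxed constraints of the block, then $x'=x-\partial w$ on $E_i$ for some $w$ with $0\le w\le\tilde c$.

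(ii) If $e^{-\lambda}w\le w'\le e^\lambda w$ and $0\le\lambda\le1$, then $|K(w')-K(w)|\le3\lambda|w|$.

Proof: (i) Let $X_{uv}$ attain the minimum defining $\tilde c(v,u)$. Every nonempty proper subset $X$ equals $\bigcup_{u\in X}\bigcap_{v\notin X}X_{uv}$. A nonnegative submodular function is subadditive under both union and intersection. Hence

$$(x'-x)(X)\le g(X)\le\sum_{u\in X,\,v\notin X}\tilde c(v,u),$$

and the supply-demand theorem applies.

(ii) We have $K(w')\le K(e^{-\lambda}w)+|w'-e^{-\lambda}w|$ and $K(e^\lambda w)\le K(w')+|e^\lambda w-w'|$. Now use homogeneity and $e^\lambda-e^{-\lambda}\le3\lambda$. Q.E.D.

By (ii), the constraint is insensitive to small relative changes of the auxiliary flow, however widely the exchange capacities vary. We therefore smooth it multiplicatively. With $\zeta$ uniform on $[0,1/N]^N$, put

(6.2) $$\bar K(w)=\mathbb E\,K\big((e^{\zeta(a)}w(a))_a\big),\qquad\Psi_i(w)=\bar K(w)+\frac{3|w|}N+\frac1N\sum_a\Big(\frac{w(a)}{\tilde c(a)}\Big)^{-\alpha}.$$

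The function $\bar K$ is convex, and $|\bar K-K|\le3|w|/N$. Thus $K\le\Psi_i$. For a weight $W_i\ge1$, the auxiliary arcs of the block form a group with domain $w>0$ and

(6.3) $$\Phi_i=W_ie^{\Psi_i},\qquad\ell_a=\Phi_i\,\frac{\alpha}{Nw(a)}\Big(\frac{w(a)}{\tilde c(a)}\Big)^{-\alpha}.$$

**Lemma 9.** At a point with $\Psi_i\le L$, a local model of radius $\Omega(\eta W_i/(NL)^4)$ can be computed in time $k_i^{C_0}\,\mathrm{poly}(L,1/\eta)$, where $C_0$ is an absolute constant.

Proof: We have $|w|\le NL$, and hence $\ell_a\ge\Phi_i/(3NLw(a))$. In the coordinates $\ln w(a)$, the function $\bar K$ is an average over a box. It is therefore continuously differentiable, and

(6.4) $$w(a)\nabla_a\bar K=N\big(\mathbb E[K\mid\zeta(a)=1/N]-\mathbb E[K\mid\zeta(a)=0]\big).$$

Lemma 8(ii) now gives $w(a)\nabla_a\Psi_i=O(NL)$. If each coordinate of $w$ changes by a factor between $e^{-\lambda}$ and $e^\lambda$, the same lemma shows that $\Psi_i$ changes by $O(\lambda NL)$ and $w(a)\nabla_a\Psi_i$ changes by $O(\lambda N^2L)$.

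For $\lambda\le1/(NL)$, it follows that $\nabla_a\Phi_i$ changes by $O(\lambda N^2L^2)\Phi_i/w(a)=O(\lambda N^3L^3)\ell_a$. Take $\lambda$ to be a small constant times $\eta/(NL)^3$. Then the change is at most $\eta\ell_a/8$, and $\ell_a$ keeps at least half its value.

Estimate $\bar K$ and (6.4) by sampling, to within a small constant times $\eta/(NL)^2$. The sampled values of $K$ are $O(NL)$, so Hoeffding's inequality gives the asserted time. We obtain $\bar g(a)$ within $\eta\ell_a/8$ of $\nabla_a\Phi_i$, and $\bar\ell(a)\in[\ell_a/4,\ell_a/2]$. Since $\bar\ell(a)w(a)\ge W_i/(12NL)$, the radius $\lambda W_i/(24NL)$ satisfies (4.1). Q.E.D.

Set $W_i=k_i^{C_0+8}$ and $M=m+\sum_iW_i$. Every group then has $r_J\ge M^{-o(1)}$ and $t_J/r_J\le M^{o(1)}$.

**Lemma 10.** Let $\delta\le\tau\le4Q$. From a $\delta$-feasible flow of cost at most $\mathrm{opt}_\delta+\tau$, we can compute one of cost at most $\mathrm{opt}_\delta+(1-\frac1{4L})\tau$ in time $M^{1+o(1)}$.

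Proof: Mix the given flow with $\delta f^{\rm int}/(2Q)$, giving the latter the weight $\theta$. Call the result $f$, and put $x=\partial f$. The cost rises by at most $4Q\theta\le\tau/(4L)$. Since $\rho_i\ge0$, all slacks of $f$ and all exchange capacities at $x$ lie in $[Q^{-32},3Q]$.

Add the auxiliary arcs of all blocks. Use (4.4) and (6.3), with $\mu=\tau/(4e^{20}M)$. Start at $(f,w^0)$, where $w^0$ is the circulation equal to $Q^{-32}$ on every auxiliary arc. Every later point $(f',w)$ satisfies $\partial f'=x-\partial w$. At the start, $\Psi_i\le9$, and the nonlinear terms of $\Phi$ sum to at most $e^9M$.

*The total decrease.* Consider a point where $\Phi$ is at most its initial value, and put $\Lambda=\max\{1,\max_i\Psi_i\}$. The flow $f+(f'-f)/\Lambda$ is $\delta$-feasible, so $\gamma\cdot(f'-f)\ge-2\tau\Lambda$. The nonlinear terms therefore sum to at most $9e^{20}M\Lambda$. They include every $W_ie^{\Psi_i}$, whence

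(6.5) $$\Lambda\le2\ln M+45\le L.$$

Thus $H=O(ML)$ and $w(a)/\tilde c(a)\ge(NL)^{-L}$. By Lemmas 5 and 9, we reach a stationary point $(f',w)$ in time $M^{1+o(1)}$.

*The cost of $f'$.* Extend a cheapest $\delta$-feasible flow to the auxiliary arcs by Lemma 8(i). Mix it with $(f,w^0)$, giving the latter the weight $\theta$, and call the result $(f^*,w^*)$. Then $\gamma\cdot f^*\le\mathrm{opt}_\delta+2\theta\tau$. At this point every power $(\cdot)^{-\alpha}$ in (4.4) and (6.2) is at most $e$, and $\bar K+3|w^*|/N\le7$ in each block.

The difference $d=(f^*-f',w^*-w)$ is a circulation, so (4.2) gives

(6.6) $$0\le\nabla\Phi\cdot d+\tfrac12\sum_a\ell_a|d(a)|.$$

For $\phi(s)=s^{-\alpha}$ and all $s,s^*>0$,

(6.7) $$\phi'(s)(s^*-s)+\tfrac12|\phi'(s)||s^*-s|\le\phi(s^*)-\tfrac12\phi(s).$$

For $s^*\ge s$ this follows from convexity. For $s^*<s$, the left side is at most $\frac32\alpha\phi(s)\le\frac12\phi(s)$.

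Apply (6.7) to all the powers in (6.6), and apply convexity to the other terms of $\Psi_i$. We get

$$\frac{\gamma\cdot(f'-f^*)}\mu\le2em+\sum_iW_ie^{\Psi_i}\Big(10-\frac{\Psi_i}2\Big)\le e^{20}M.$$

Hence $\gamma\cdot f'\le\mathrm{opt}_\delta+\tau/2$.

Return $f+(f'-f)/L$. It is $\delta$-feasible by (6.5). Its cost exceeds $\mathrm{opt}_\delta$ by at most $(1-\frac1L)\tau+\frac\tau{4L}+\frac\tau{2L}$. Q.E.D.

## 7. Algorithms

Both algorithms begin with the preprocessing of Section 2 and the perturbation of Lemma 1. Both end with the following step.

*Rounding.* Round $\partial f$ to the nearest integral vector. Find an integral minimum-cost flow with this boundary for the original costs, in time $m^{1+o(1)}$ [5].

This gives an optimum of (2.2) whenever $\|\partial f-x^\circ\|_1<1/2$.

(I) *Algorithm with few oracle calls*

1° Set $y_0=0$ and $R=2Q^2$.

2° Set $Y=y_0+[-2R,2R]^T$, $f=f^{\rm int}$, $y=y_0$, $\tau=Q^5$ and $\varepsilon=0$. Let $\mathcal B$ consist of one greedy base.

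3° While $\tau>Q^{-13}$, apply Lemma 7, halve $\tau$, and increase $\varepsilon$ by $R/(4kL)$.

4° If $R>Q^{-6}$, set $y_0\leftarrow y$ and $R\leftarrow R/2$, and return to 2°. Otherwise perform the rounding.

(II) *Algorithm for many blocks*

1° Set $f=0$ and $\tau=4Q$.

2° While $\tau>\delta$, apply Lemma 10 and multiply $\tau$ by $1-1/(4L)$.

3° Perform the rounding.

A run is stopped if it exceeds the bounds below. There are only $m^{O(1)}$ random estimates, so with probability at least $1-1/m$ all of them, the isolation and the final flow computation succeed.

**Theorem 1.** For polynomially bounded integral data, Algorithm (I) finds an integral optimum of (2.2), and in particular an optimal independent flow, with probability at least $1-1/m$. It takes time $m^{1+o(1)}+k^{O(1)}$ and makes $O(k^2\log^3m)$ evaluations of $\rho$.

Proof: The half-sides $2R$ of the cubes sum to at most $8Q^2$, so every $Y$ lies in $[-8Q^2,8Q^2]^T$. Hence 2° produces a $(Q^5,0)$-state, with $y'=y$. Step 3° applies Lemma 7 at most $L$ times. It ends with a $(Q^{-13},\varepsilon^*)$-state, where $\varepsilon^*=R/(4k)$. There are at most $L$ values of $R$, and the bounds on time and evaluations follow.

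We claim that, after $j$ halvings of $R$, there is $p$ with

(7.1) $$\|p-y_0\|_\infty\le R,\qquad D_0(p)\ge\mathrm{opt}-2jkQ^{-13}.$$

For $j=0$ this is Lemma 2. Since $2k\varepsilon^*=R/2$, Lemma 4 with $\xi=0$ preserves (7.1).

Consider the last cube $Y$, the point $p$ of (7.1), and the final flow $f$ with boundary $x$. The two nonnegative numbers

$$\gamma\cdot f^\circ+p\cdot x^\circ-h(p)\qquad\text{and}\qquad\sigma(p)-p\cdot x^\circ$$

sum to $\mathrm{opt}-D_0(p)\le Q^{-10}$. Since $x^\circ\in B$, the triple $(f^\circ,p,p)$ is $Q^{-10}$-complementary on $\mathbb R^T$.

Put $\xi(v)=-2\varepsilon^*\operatorname{sign}(x(v)-x^\circ(v))$, so that $\|\xi\|_\infty\le2\varepsilon^*\le Q^{-6}$. Apply Lemma 4 to this triple and a maximizer of $D_\xi$. By Lemma 2, we obtain $p'$ with $\|p'-p\|_\infty\le R$, hence $p'\in Y$, such that

$$\gamma\cdot f+\psi(x)+\xi\cdot x\ge D_\xi(p')\ge\mathrm{opt}+\xi\cdot x^\circ-2Q^{-9}.$$

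That is,

$$\gamma\cdot f+\psi(x)\ge\mathrm{opt}+2\varepsilon^*\|x-x^\circ\|_1-2Q^{-9}.$$

On the other hand, $\psi(x^\circ)\le0$, so (5.3) with $f'=f^\circ$ gives

$$\gamma\cdot f+\psi(x)\le\mathrm{opt}+\varepsilon^*\|x-x^\circ\|_1+2Q^{-13}.$$

As $\varepsilon^*\ge Q^{-8}$, we conclude that $\|x-x^\circ\|_1\le3/Q<1/2$. Q.E.D.

**Theorem 2.** There is an absolute constant $C$ such that, for polynomially bounded integral data, Algorithm (II) finds an integral optimum of (2.2) with probability at least $1-1/m$ in time $(m+\sum_ik_i^C)^{1+o(1)}$.

Proof: Lemma 10 is applied $O(L^2)$ times. The final flow $f$ is $\delta$-feasible and costs at most $\mathrm{opt}+\delta$. Let $x=\partial f$ and $\xi(v)=-Q^{-6}\operatorname{sign}(x(v)-x^\circ(v))$. Let $y$ be the maximizer of $D_\xi$ given by Lemma 2.

Formula (3.3), applied to the relaxed functions, gives $y\cdot x\le\sigma(y)+4Q^3\delta$. Therefore

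$$\gamma\cdot f+\xi\cdot x\ge h(y+\xi)-y\cdot x\ge\mathrm{opt}+\xi\cdot x^\circ-4Q^3\delta.$$

Hence $\|x-x^\circ\|_1\le5Q^9\delta<1/2$. Q.E.D.

In a polymatroidal network [16], the arcs leaving each vertex carry one polymatroid and the arcs entering it carry another.

**Corollary.** For polynomially bounded integral ranks and costs, an integral maximum flow of minimum cost in a polymatroidal network can be found with high probability in time $(\sum_v\deg(v)^C)^{1+o(1)}$.

Proof: Give the arcs leaving $v$ distinct new initial vertices. Make these a block like $E_1$ in (2.3), and join $v$ to the vertex $s^*$ of this block by an arc of cost zero and large capacity. Treat the entering arcs symmetrically with a block like $E_2$. Add a return arc from the sink to the source as in Section 2, and apply Theorem 2. Q.E.D.

The exponents of $k$ and $k_i$ in the running times are large, and no attempt has been made to optimize them. Theorem 1 improves the total time of the cutting-plane approach by a factor $k^{1-o(1)}$ when $k$ is a sufficiently small fixed power of $m$. It gives no improvement when $k$ is comparable to $m$. The algorithms are not strongly polynomial. Whether time $m^{1+o(1)}+k^{3+o(1)}$ is attainable is left open.
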